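# Scalable Natural Policy Gradient for Well-Conditioned General-Sum Linear Quadratic Games, and the Limits of Locality

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $N$ self-interested agents on a graph who play a linear-quadratic (LQ) game over $T$ stages. Earlier work states that $\kappa$-hop information suffices to approximate the costs of the feedback Nash equilibrium (NE), with an error exponentially small in $\kappa$. However, its convergence guarantee uses a noise condition that forces the control authority to vanish as $N$ grows, and we show that its decay theorem fails without that condition. We prove a bound that needs neither noise nor weak coupling. If the NE is uniformly regular and $\chi$ is the condition number of the coupled Riccati recursion, a local natural policy gradient algorithm returns $\kappa$-hop policies with cost error $O(\Psi^\kappa)$ and Nash gap $O(\Psi^{2\kappa})$. Here $\Psi=\exp(-c/\chi^2)$, and $c$ does not depend on $N$ or $T$. Conditioning cannot be ignored: among uniformly regular games on graphs of polynomial growth, the worst-case radius needed for a fixed cost accuracy is $\exp(\Theta(T))$, even for nonlinear policies with memory.

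**Keywords:** Linear quadratic games, networked systems, feedback Nash equilibria, exponential decay.

## 1. Introduction

In large networks of self-interested agents, each agent can usually observe only a small part of the system. LQ games are the basic model in which to ask what this restriction costs. Their feedback NE is given by a coupled Riccati recursion (Basar and Olsder, 1999), and it generally makes every action depend on every state.

Learning the NE is delicate even with full information. Policy gradient can fail in general-sum LQ games (Mazumdar et al., 2020). Hambly et al. (2023) prove that natural policy gradient converges over a finite horizon under a condition on the noise.

For cooperative problems, locality is better understood. Optimal gains decay exponentially in spatially invariant systems (Bamieh et al., 2002) and in stabilizable and detectable networks (Shin et al., 2023), and decay properties support scalable learning (Qu et al., 2020; Olsson et al., 2024). For games in open-loop or own-state strategies, Neuman and Tuschmann (2026) and Cirant and Redaelli (2026) approximate equilibria by truncated games. For feedback strategies in continuous time, Cirant and Redaelli (2024) prove decay on short horizons, and on long horizons for a class of directed shift-invariant games. Liu et al. (2024) sparsify feedback equilibria by regularized least squares and control the error near a stable fixed point of the Riccati recursion. Their bounds are not in terms of graph distance.

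The closest work is Shibl et al. (2025). Their Theorems 4, 7 and 8 state exponential decay of the NE gains, an $O(\Psi^\kappa)$ gain error, and an $O(\Psi^\kappa)$ cost error. The decay argument uses the KKT matrix of a single agent, which omits the feedback of the others. Section 4.2 shows that decay does not follow from their Assumptions 1–3. Their noise condition, Assumption 4, together with their bounds on the costs, confines the game to stable dynamics and vanishing control authority (Section 4.1).

In this paper, we ask what controls locality outside that regime. Our contributions are the following.

- On any graph, the gains of a uniformly regular NE decay at rate $c/\chi^2$ (Theorem 2).
- On graphs of subexponential growth, a local algorithm attains cost error $O(\Psi^\kappa)$ without any noise condition. No agent can gain more than $O(\Psi^{2\kappa})$ by deviating, even with full information (Theorems 5 and 6).
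- The number $\chi$ is bounded independently of $N$ and $T$ near team problems, near decoupled games, and in the large-network regime of Shibl et al. (2025). It is always at most $C^T$ (Proposition 7).
- A radius exponential in $T$ is sometimes necessary (Theorem 8). Thus no horizon-free bound holds under regularity alone.

The decay proof applies the conjugation method of Combes and Thomas (1973) to the nonlinear Riccati recursion. It is a graph counterpart of the analytic continuation used by Bamieh et al. (2002).

Section 2 gives the model, Section 3 the algorithm and its analysis, and Section 4 the examples and the lower bound. Section 5 lists open questions.

**Notation:** The agents are the nodes of a connected graph with distance $d$, and $\mathcal N_i^r$ is the ball of radius $r$ about $i$. Every state or input coordinate belongs to a node, and $X(i,j)$ is the corresponding block of $X$. A matrix has *bandwidth* $r$ if $X(i,j)=0$ whenever $d(i,j)>r$, and $\mathcal T_r$ sets those blocks to zero. The projection onto the coordinates of a node set $U$ is $1_U$, and $\Pi_i$ projects onto the inputs of agent $i$.

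We write $\|\cdot\|$ for the Euclidean and spectral norms. The symbol $|X|$ denotes either the spectral norm or the Schur norm, which is the largest absolute row or column sum. Sections 2 and 3 hold for either fixed choice. In both cases $|X|$ lies between the spectral and Schur norms. For a tuple $P=(P^1,\dots,P^N)$ of complex matrices, let

$$[\![P]\!]=\max\Big\{\sup_{|X|\le1}\Big|\sum_i\Pi_iXP^i\Big|,\ \sup_{|X|\le1}\Big|\sum_iP^iX\Pi_i\Big|\Big\}.\tag{1}$$

Matrices multiply tuples componentwise. Rank-one choices of $X$ and submultiplicativity give

$$|P^i|\le[\![P]\!],\qquad [\![XPY]\!]\le|X|\,[\![P]\!]\,|Y|.\tag{2}$$

Positive constants $c,C$ depend only on $L$ and $\alpha$ below. Unnumbered ones may change from line to line.

## 2. Model

### 2.1. N-Player General-Sum Linear-Quadratic Games

Agent $i$ has $n^i\ge1$ states and $k^i\ge1$ inputs. The stacked dynamics and the costs are

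$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad J^i=\mathbb E\Big[\sum_{t=0}^{T}x_t^\top Q^ix_t+\sum_{t=0}^{T-1}u_t^\top R^iu_t\Big].\tag{3}$$

The model of Shibl et al. (2025) is the case $R^i=\Pi_iR^i\Pi_i$.

**Assumption 1** *The vectors $x_0,w_0,w_1,\dots$ are independent and square integrable. Each $w_t$ has mean zero and covariance $W\succeq0$. We write $\Sigma_0=\mathbb E[x_0x_0^\top]$.*

**Assumption 2** *The matrices $A,B,Q^i,R^i$ have bandwidth 1, and $Q^i,R^i\succeq0$. For some $L\ge1$, we have $R^i(i,i)\succeq I/L$ and $|A|,|B|,[\![Q]\!],[\![R]\!]\le L$.*

Let $V(r)$ be a nondecreasing bound on the number of state and input coordinates in any ball of radius $r$. In the Schur norm, entrywise comparison gives $[\![Q]\!]\le V(1)\max_i\|Q^i\|$ for all costs of bandwidth 1. In the spectral norm, the same bound holds if each $Q^i$ is supported on $\mathcal N_i^1$. A cost matrix shared by a group of agents adds at most its norm.

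For a linear profile $u_t=-K_tx_t$, put $F_t=A-BK_t$ and $P_T(K)=Q$. Then

$$P_t(K)=Q+K_t^\top RK_t+F_t^\top P_{t+1}(K)F_t,\qquad J^i(K)=\operatorname{tr}(P_0^i\Sigma_0)+\sum_{t=1}^T\operatorname{tr}(P_t^iW).\tag{4}$$

Define

$$S(P)=\sum_i\Pi_iB^\top P^i,\qquad \Phi(P)=\sum_i\Pi_iR^i+S(P)B,\qquad \mathcal K(P)=\Phi(P)^{-1}S(P)A.\tag{5}$$

The backward recursion $K_t^*=\mathcal K(P_{t+1}^*)$, $P_t^*=P_t(K^*)$ gives the feedback NE whenever every $\Phi_t:=\Phi(P_{t+1}^*)$ is invertible (Basar and Olsder, 1999, Chapter 6). We use a quantitative form of this condition.

**Assumption 3 (uniform regularity)** *For some $\alpha\in(0,1)$, we have $|\Phi_t^{-1}|\le L$ and $|K_t^*|\le L$ for all $t<T$, and $|F_{s-1}^*\cdots F_t^*|\le L\alpha^{s-t}$ for all $t<s\le T$.*

The matrix $A$ may be unstable, and the $Q^i$ may be singular. By (2) and (4), $[\![P_t^*]\!]\le C$.

### 2.2. Natural Policy Gradient and the Condition Number

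Up to a factor of 2, the natural gradients of the agents (Hambly et al., 2023) are the block rows of

$$E_t(K)=\Phi(P_{t+1}(K))K_t-S(P_{t+1}(K))A,\qquad \Pi_iE_t=\Pi_i(R^iK_t-B^\top P^i_{t+1}F_t).\tag{6}$$

They vanish at $K^*$.

We need the Riccati recursion with transposes treated as independent variables. Let $\mathcal D=(A,A^\sharp,B,B^\sharp,Q,R)$ be complex data. The actual game is the point $\mathcal D^0$, where $A^\sharp=A^\top$ and $B^\sharp=B^\top$. Distances are the largest componentwise distances in $|\cdot|$ and $[\![\cdot]\!]$. Replace $B^\top$ by $B^\sharp$ in (5), and set

$$S^\sharp(P)=\sum_iP^iB\Pi_i,\qquad \Phi^\sharp(P)=\sum_iR^i\Pi_i+B^\sharp S^\sharp(P),\qquad \mathcal K^\sharp(P)=A^\sharp S^\sharp(P)\Phi^\sharp(P)^{-1},$$

$$\mathcal E(P;K,K^\sharp)=Q+K^\sharp RK+(A^\sharp-K^\sharp B^\sharp)P(A-BK),\qquad \mathcal R(P;\mathcal D)=\mathcal E\big(P;\mathcal K(P),\mathcal K^\sharp(P)\big).\tag{7}$$

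Then $P_t^*=\mathcal R(P_{t+1}^*;\mathcal D^0)$. By (1) and (2), these maps are built from bounded multilinear maps and two inversions. Hence there is $c_0>0$ such that, within distance $c_0$ of $(P^*_{t+1},\mathcal D^0)$, both inverses have norm at most $2L$, and $\mathcal K,\mathcal K^\sharp,\mathcal R$ have first and second derivatives bounded by $C$. We call this set the *regular ball*.

Put $\Omega_t^i=R^iK_t^*-B^\top P_{t+1}^{i*}F_t^*$. The derivative of $\mathcal R$ in $P$ at the center of the ball is

$$(\mathcal L_tY)^i=F_t^{*\top}Y^iF_t^*+\Omega_t^{i\top}\Phi_t^{-1}S(Y)F_t^*+F_t^{*\top}S^\sharp(Y)\Phi_t^{-\top}\Omega_t^i.\tag{8}$$

**Definition 1** *The condition number $\chi\ge1$ is the least constant such that, for all complex tuples $Z_0,\dots,Z_T$, the solution of*

$$Y_T=Z_T,\qquad Y_t=\mathcal L_tY_{t+1}+Z_t\tag{9}$$

*satisfies $\max_t[\![Y_t]\!]\le\chi\max_t[\![Z_t]\!]$.*

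Thus $\chi$ is the first-order sensitivity of the equilibrium values to perturbations of the state costs, which may be time varying and nonsymmetric. Since (9) runs backward, $[\![Y_t]\!]\le\chi\max_{j\ge t}[\![Z_j]\!]$.

## 3. Proposed Algorithm

Assumptions 1–3 are in force throughout this section. We first state the decay property, which needs no condition on the growth of the graph.

**Theorem 2** *There is $c_*>0$, depending only on $L$ and $\alpha$, such that with $a=c_*/\chi^2$,*

$$|1_{U'}K_t^*1_U|\le Ce^{-6a\,d(U,U')}$$

*for all $t$ and all node sets $U,U'$. In particular, $\|K_t^*(i,j)\|\le Ce^{-6a\,d(i,j)}$.*

Algorithm 1 exploits this decay. It differs from the algorithm of Shibl et al. (2025) in three main ways. It treats the stages one at a time. It multiplies the natural gradient by $\tilde\Phi^\top$, as in the Hamiltonian gradient of Balduzzi et al. (2018). It also truncates the gains, using a working radius $r$ and cutting back to $\kappa$ only every $\tau$ stages, so that truncation errors have time to decay.

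---

**Algorithm 1** Local Natural Policy Gradient with Periodic Truncation

**Input:** Radii $\kappa\le r\le\ell$, look-ahead $H$, block length $\tau$, number of iterations $M$, step size $\eta$, and any initial gains with $\|K_t\|\le L$.

**for** $t=T-1,\dots,0$ **do**

1. Each agent $i$ replaces every matrix $X$ among $A,B,Q^i,R^i,K_{t+1},\dots$ by $1_{\mathcal N_i^\ell}X1_{\mathcal N_i^\ell}$. With these matrices, it runs (4) from the value $Q^i$ at time $\min\{t+1+H,T\}$ down to time $t+1$. Call the result $\tilde P^i$.
2. Each agent forms its own block row of $\tilde S=S(\tilde P)$ and $\tilde\Phi=\Phi(\tilde P)$.
3. Repeat $M$ times:
$$K_t\leftarrow\mathcal T_r\big[K_t-\eta\,\tilde\Phi^\top(\tilde\Phi K_t-\tilde SA)\big].\tag{10}$$
4. If $\tau$ divides $T-t$, or if $t=0$, replace $K_j$ by $\mathcal T_\kappa K_j$ for all $j\ge t$.

**end for**

**Return** $K^\kappa=(K_0,\dots,K_{T-1})$.

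---

Agent $i$ uses only its own costs, the dynamics within distance $\ell+1$, and messages from agents within that distance. The returned policy uses only states within distance $\kappa$.

The proof of Theorem 2 and the analysis of the algorithm rest on two perturbation lemmas. The second is a shadowing argument of a standard kind.

**Lemma 3** *Let $\beta=(1+\alpha)/2$. There is $c_1>0$ with the following property. Suppose $(K,K^\sharp,\mathcal D)$ and $(\bar K,\bar K^\sharp,\mathcal D)$ are within $c_1$ of $(K^*,K^{*\top},\mathcal D^0)$ at all times from $t$ on. Let $P$ and $\bar P$ be obtained by iterating $\mathcal E$ backward from $Q$ with these gains. Then, for $t\le s\le T$, we have $|F_{s-1}\cdots F_t|\le L\beta^{s-t}$, $[\![P_t]\!]\le C$, and*

$$[\![P_t-\bar P_t]\!]\le C\sum_{j=t}^{s-1}\beta^{j-t}\big(|K_j-\bar K_j|+|K_j^\sharp-\bar K_j^\sharp|\big)+C\beta^{s-t}[\![P_s-\bar P_s]\!].\tag{11}$$

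**Proof** We have $|F_j-F_j^*|\le\epsilon:=Cc_1$. Expand a product of $m$ consecutive factors according to the number $j$ of perturbation terms. Its norm is at most

$$\sum_j\binom mj\epsilon^jL^{j+1}\alpha^{m-j}=L(\alpha+L\epsilon)^m\le L\beta^m$$

for small $c_1$. The same holds, in reverse order, for $F_j^\sharp=A^\sharp-K_j^\sharp B^\sharp$. With (2), this bounds $P_t$ and $\bar P_t$. Finally, $P_t-\bar P_t$ differs from $F_t^\sharp(P_{t+1}-\bar P_{t+1})F_t$ by at most $C(|K_t-\bar K_t|+|K_t^\sharp-\bar K_t^\sharp|)$. Iterating gives (11). ∎

**Lemma 4** *There is $c_2>0$ such that $\mu=1+c_2/\chi$ satisfies $\beta\mu\le(1+\beta)/2$ and the following holds. Let $\delta\le c_2/\chi^2$, let $\mathcal D$ be within $\delta$ of $\mathcal D^0$, and let $[\![\Xi_t]\!]\le\delta$ for all $t$. Then the recursion*

$$P_T=Q+\Xi_T,\qquad P_t=\mathcal R(P_{t+1};\mathcal D)+\Xi_t$$

*stays in the regular balls, and $[\![P_t-P_t^*]\!]\le C\chi\delta$. If $\mathcal D=\mathcal D^0$ and only $\Xi_s$ is nonzero, then $[\![P_t-P_t^*]\!]\le\chi\delta\mu^{-(s-t)}$ for $t\le s$.*

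**Proof** Put $Y_t=P_t-P_t^*$. By Taylor's theorem, while the recursion is in the regular balls, $Y$ solves (9) with $[\![Z_T]\!]\le2\delta$ and $[\![Z_t]\!]\le C_1([\![Y_{t+1}]\!]^2+\delta)$, where $C_1\ge1$. Choose $c_2$ so that $4C_1^2c_2\le1$ and $2C_1c_2\le c_0$. If $[\![Y_j]\!]\le2C_1\chi\delta$ for all $j>t$, then $[\![Z_j]\!]\le2C_1\delta$ for all $j\ge t$. Hence $[\![Y_t]\!]\le2C_1\chi\delta$, which proves the first claim by backward induction.

For the second claim, $Y_t=0$ for $t>s$, and $[\![Z_t]\!]\le C_1[\![Y_{t+1}]\!]^2$ for $t<s$. The sequence $\hat Y_t=\mu^{s-t}Y_t$ solves (9) with $\hat Z_s=\Xi_s$ and, for $t<s$,

$$\hat Z_t=(\mu-1)\mathcal L_t\hat Y_{t+1}+\mu^{s-t}Z_t.$$

By the first claim, $[\![\hat Z_t]\!]\le C(c_2/\chi+\chi\delta)[\![\hat Y_{t+1}]\!]\le[\![\hat Y_{t+1}]\!]/\chi$ when $c_2$ is small. The same induction gives $[\![\hat Y_t]\!]\le\chi\delta$. ∎

**Proof for Theorem 2:** Fix a nonempty set $U$. Let $\Gamma_z$ multiply the coordinates of node $i$ by $e^{z\,d(i,U)}$, and write $X_z=\Gamma_zX\Gamma_z^{-1}$. All estimates on such conjugates will be uniform in $U$. For $b\ge0$,

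$$|1_{U'}X1_U|\le e^{-b\,d(U,U')}|X_b|,\qquad |1_UX1_{U'}|\le e^{-b\,d(U,U')}|X_{-b}|.\tag{12}$$

If $X$ has bandwidth 1, then $X_z=e^{-z}X^{(-1)}+X^{(0)}+e^zX^{(1)}$, where

$$X^{(\pm1)}=\frac1{2\pi}\int_0^{2\pi}e^{\mp\mathrm i\theta}X_{\mathrm i\theta}\,d\theta.$$

Since $|\Gamma_{\pm\mathrm i\theta}|=1$, we get $|X^{(\pm1)}|\le|X|$. By (2), the same holds for tuples. Let $\mathcal D_z$ be obtained by conjugating all six components of $\mathcal D^0$. It is therefore within $4L|z|$ of $\mathcal D^0$ for $|z|\le1$. Note that $(A^\top)_z=(A_{-z})^\top$, which is why transposes were made independent.

Conjugation respects sums, products and inverses, and it fixes each $\Pi_i$. Hence $(P_t^*)_z$ solves the Riccati recursion with data $\mathcal D_z$, and its gains are $(K_t^*)_z$ and $(K_t^{*\top})_z$. For $|z|\le6a$, apply Lemma 4 with $\delta=24La$ and $\Xi=0$. The values and gains move by at most $C\chi a\le Cc_*$. For small $c_*$, we conclude that

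$$\big((K_t^*)_z,(K_t^{*\top})_z,\mathcal D_z\big)\ \text{is within } c_1/2 \text{ of }\ (K_t^*,K_t^{*\top},\mathcal D^0),\qquad|z|\le6a.\tag{13}$$

The theorem follows from (12). ∎

For the rest of this section we assume subexponential growth, $\log V(r)=o(r)$, as do Shibl et al. (2025). Define

$$\Psi=e^{-4a},\qquad \kappa_0=\min\{\kappa:\ C_0\chi^2V(d)\le e^{ad/4}\text{ for all }d\ge\kappa\},\tag{14}$$

where $C_0$ is a large constant, chosen after all the others. Given $\kappa\ge\kappa_0$, choose the parameters in the following order, with sufficiently large constants $C$:

- $\tau=\lceil C\chi\log(2\chi V(\kappa))\rceil$;
- $r$ is the least integer $r\ge6\kappa$ with $(C_3V(r))^\tau\le e^{ar}$, where $C_3$ is fixed in the proof below;
- $H=M=\lceil Car\rceil$, and then $\ell=\lceil Cr\rceil$;
- $\eta$ is a sufficiently small constant.

These choices involve $N$ and $T$ only through $\chi$, for which any upper bound may be used. If $V$ is a polynomial, then $\kappa_0=O(\chi^2\log2\chi)$, and $r=6\kappa$ once $\kappa$ exceeds a constant multiple of $\chi^4$. All communication then has range $O(\kappa)$.

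**Theorem 5** *For $\kappa\ge\kappa_0$, Algorithm 1 returns gains of bandwidth $\kappa$ with $|K_t^\kappa-K_t^*|\le\Psi^\kappa$ for every $t$.*

**Proof for Theorem 5:** We use two row-sum and column-sum estimates, for any radius $q\ge\kappa_0$. If all entries of $X$ have modulus at most $\epsilon$, then

$$|(\mathcal T_qX)_z|\le V(q)e^{|z|q}\epsilon.\tag{15}$$

If the entries at each distance $d$ have modulus at most $me^{-bd}$, and $b-|z|\ge a/2$, then (14) gives

$$|(X-\mathcal T_qX)_z|\le m\sum_{d>q}V(d)e^{-(b-|z|)d}\le\frac{4m}{C_0c_*}\,e^{-(b-|z|-a/4)q}.\tag{16}$$

Every smallness requirement below follows from (14) with $C_0$ large.

We induct over the block boundaries $s=T,T-\tau,\dots$. The hypothesis is that the gains $K_j$ with $j\ge s$ have bandwidth $\kappa$ and satisfy

$$|K_j-K_j^*|\le e^{-4a\kappa},\qquad \Delta_s:=[\![P_s(K)-P_s^*]\!]\le C_2e^{-5a\kappa},\tag{17}$$

with $C_2$ fixed in Step 3. This holds trivially at $s=T$.

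*Step 1: the exact continuation is local.* Put $\bar K_j=K_j$ for $j\ge s$ and $\bar P_s=P_s(K)$. For $t<s$, let $\bar K_t=\mathcal K(\bar P_{t+1})$ and $\bar P_t=\mathcal R(\bar P_{t+1};\mathcal D^0)=P_t(\bar K)$. The second part of Lemma 4 gives

$$[\![\bar P_{t+1}-P^*_{t+1}]\!]+|\bar K_t-K_t^*|\le C\chi\mu^{-(s-t)}\Delta_s,\qquad t<s.\tag{18}$$

Let $|z|\le3a$ and $j\ge s$. By (15)–(17) and Theorem 2,

$$|(K_j-K_j^*)_z|\le V(\kappa)e^{-a\kappa}+e^{-2a\kappa}\le e^{-a\kappa/2},$$

and likewise for the transposes. By (13), Lemma 3 applies with data $\mathcal D_z$. It shows that $\Xi_s:=(P_s(K)-P_s^*)_z$ has norm at most $Ce^{-a\kappa/2}\le c_2/\chi^2$. With data $\mathcal D_z$ and this single perturbation, the recursion in Lemma 4 equals $(\bar P_t)_z$ for $t\le s$. It stays in the regular balls, so

$$|(\bar K_t)_z|\le C\qquad\text{for all }t\text{ and }|z|\le3a.\tag{19}$$

*Step 2: the algorithm tracks the continuation.* Before the truncation that ends the block, let $\epsilon_t=\max_{j\ge t}|K_j-\bar K_j|$, with $\epsilon_s=0$. We claim that, throughout the block,

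$$\epsilon_t\le(C_3V(r))^{s-t}e^{-2ar}\le e^{-ar}.\tag{20}$$

Assume this at $t+1$. By (17) and (18), Lemma 3 applies to $K$ and $\bar K$ from time $t+1$ on. For $j>t$, write $K_j=\mathcal T_r\bar K_j+\mathcal T_r(K_j-\bar K_j)$. Then (15), (16) and (19) give $|(K_j)_z|\le C$ for $|z|\le a/2$.

Let $P^H$ be the result of line 1 of the algorithm without the restriction to balls. Lemma 3 gives $[\![P^H-P_{t+1}(K)]\!]\le C\beta^{2H}$ and $[\![P_{t+1}(K)-\bar P_{t+1}]\!]\le C\epsilon_{t+1}$.

Next, $\Pi_iS(P^H)$ is a sum of at most $C^H$ products $\Pi_iX_1\cdots X_m$ with $m\le4H+4$. Each factor is a data matrix, a gain, or a transpose of one, so its conjugates have norm at most $C$ for $|z|\le a/2$. By (12), the entries of $S(P^H)$ at distance $d$ are at most $C^He^{-ad/2}$.

The row $\Pi_i\tilde S$ is the same sum with $1_{\mathcal N_i^\ell}$ inserted after every factor. Insert these projections one at a time. Each difference contains a factor $I-1_{\mathcal N_i^\ell}$, so (12) with $U=\{i\}$ bounds every entry of $\tilde S-S(P^H)$ by $C^He^{-a\ell/2}$. Since $\tilde S$ has bandwidth $\ell$, (15) and (16) give $|\tilde S-S(P^H)|\le2C^He^{-a\ell/4}$. By the choice of $H$ and $\ell$,

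$$\xi:=|\tilde S-S(\bar P_{t+1})|\le C\epsilon_{t+1}+e^{-3ar}.$$

Consequently $\|\tilde\Phi-\Phi_t\|\le C(\xi+\chi\Delta_s)\le1/(4L)$. The singular values of $\tilde\Phi$ lie in $[1/(2L),C]$, and so $\|I-\eta\tilde\Phi^\top\tilde\Phi\|\le1-c$. Also,

$$\tilde\Phi\bar K_t-\tilde SA=\big(\tilde S-S(\bar P_{t+1})\big)(B\bar K_t-A)$$

has norm at most $C\xi$.

Let $y$ be a column of the iterate in (10), and let $\bar y$ be the same column of $\bar K_t$. On this column, $\mathcal T_r$ is an orthogonal projection. By (12) and (19), it moves $\bar y$ by at most $Ce^{-3ar}$. One iteration therefore gives

$$\|y^{\rm new}-\bar y\|\le(1-c)\|y-\bar y\|+C\xi+Ce^{-3ar}.$$

After $M$ iterations, every entry of $K_t-\bar K_t$ is at most $C(\epsilon_{t+1}+e^{-3ar})$. By (15) and (16),

$$|K_t-\bar K_t|\le\tfrac12C_3V(r)\epsilon_{t+1}+e^{-2ar}$$

for a constant $C_3\ge2$. This proves (20).

*Step 3: truncation restores the hypothesis.* For $j$ in the block, (15), (16), (18), (20) and $r\ge6\kappa$ give

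$$|\mathcal T_\kappa K_j-K_j^*|\le V(\kappa)|K_j-K_j^*|+e^{-5a\kappa}\le2e^{-5a\kappa}+C\chi V(\kappa)\mu^{-(s-j)}\Delta_s.\tag{21}$$

This is at most $e^{-4a\kappa}$ by (14) and (17). If the block ends at time 0, we are done. Otherwise, insert (21) into (11) and use $\beta\mu\le(1+\beta)/2$ to obtain

$$\Delta_{s-\tau}\le C_4e^{-5a\kappa}+C_4\chi V(\kappa)\mu^{-\tau}\Delta_s.$$

Here $C_4$ does not depend on $C_2$ or $C_0$. The choice of $\tau$ makes the coefficient of $\Delta_s$ at most $1/2$. Taking $C_2=2C_4$ closes the induction. ∎

If $\Phi_t+\Phi_t^\top\succeq I/L$ for all $t$, then $\|I-\eta\tilde\Phi\|\le1-c$ for small $\eta$. The same proof then covers the plain natural gradient step, with $\tilde\Phi^\top$ omitted from (10).

We can now state the main result. Let $\operatorname{Gap}^i(K)$ be the largest reduction of $J^i$ that agent $i$ can obtain while the others keep their feedback laws. The deviation may be any nonanticipative, square-integrable control, including one that uses the full state history.

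**Theorem 6** *Under Assumptions 1–3 and subexponential growth, let $\kappa\ge\kappa_0$ and $\Psi=\exp(-4c_*/\chi^2)$. For every agent $i$, the output of Algorithm 1 satisfies*

$$|J^i(K^\kappa)-J^i(K^*)|\le C\,\Psi^{\kappa}\big(\mathbb E\|x_0\|^2+T\operatorname{tr}W\big),$$

$$\operatorname{Gap}^i(K^\kappa)\le C\,k^i\,\Psi^{2\kappa}\big(\|\Sigma_0\|+T\|W\|\big).$$

*The constants $c_*$ and $C$ depend only on $L$ and $\alpha$.*

**Proof for Theorem 6:** Write $K=K^\kappa$. Theorem 5 and Lemma 3 give $[\![P_t(K)-P_t^*]\!]\le C\Psi^\kappa$. The first bound follows from (2) and (4).

For the second bound, put $G_t=\Pi_iE_t(K)$. This matrix has rank at most $k^i$. Since $E_t(K^*)=0$, it has norm at most $C\Psi^\kappa$. A deviation has the form $u_t=-K_tx_t+v_t$ with $v_t=\Pi_iv_t$. With $u=-K_tx+v$ and $y=F_tx+Bv$, the usual cost-difference identity (compare Fazel et al., 2018) follows from (4) and (6):

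$$x^\top Q^ix+u^\top R^iu+y^\top P^i_{t+1}y-x^\top P^i_tx=v^\top(R^i+B^\top P^i_{t+1}B)v-2v^\top G_tx.\tag{22}$$

The right side is at least $\|v\|^2/(2L)-2L\|G_tx\|^2$.

Define $\Theta_T=0$ and $\Theta_t=G_t^\top G_t+\beta^{-1}F_t^\top\Theta_{t+1}F_t$. Lemma 3 gives $\|\Theta_t\|\le C\Psi^{2\kappa}$ and $\operatorname{tr}\Theta_t\le Ck^i\Psi^{2\kappa}$. By convexity,

$$y^\top\Theta_{t+1}y\le x^\top\Theta_tx-\|G_tx\|^2+(1-\beta)^{-1}v^\top B^\top\Theta_{t+1}Bv.$$

Hence $\hat P_t=P_t^i-2L\Theta_t$ satisfies

$$x^\top Q^ix+u^\top R^iu+y^\top\hat P_{t+1}y-x^\top\hat P_tx\ge\Big(\frac1{2L}-C\Psi^{2\kappa}\Big)\|v\|^2\ge0.$$

Sum over $t$ and take expectations, using $x_{t+1}=y_t+w_t$. Every deviation costs at least

$$J^i(K)-2L\Big(\operatorname{tr}(\Theta_0\Sigma_0)+\sum_{t=1}^T\operatorname{tr}(\Theta_tW)\Big).$$

The trace bound on $\Theta_t$ completes the proof. ∎

For $W=0$, the first estimate has the form stated in Theorem 8 of Shibl et al. (2025). The second has twice the exponent and contains no factor of the network size.

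## 4. Examples

### 4.1. Well-Conditioned Games

**Proposition 7** *Let a game satisfy Assumptions 2 and 3.*

*(a) Its condition number satisfies $\chi\le C^T$.*

*(b) If all $\Omega_t^i$ vanish, then $\chi\le\chi_0:=L^2/(1-\alpha^2)$. In that case there is $\delta_0>0$, depending only on $L$ and $\alpha$, such that every game with data within $\delta_0$ satisfies Assumption 3 with constants $(2L,\beta)$ and has condition number at most $2\chi_0$.*

**Proof** Part (a) holds because each $\mathcal L_t$ has norm at most $C$. In (b), formula (8) reduces to $\mathcal L_tY=F_t^{*\top}YF_t^*$, so $\chi\le\sum_{j\ge0}L^2\alpha^{2j}$. For a nearby game, Lemma 4 keeps the recursion in the regular balls. The values, the gains and the operators $\mathcal L_t$ all move by at most $C\chi_0\delta_0$, and Lemma 3 gives stability. If $C\chi_0\delta_0\le1/(2\chi_0)$, the perturbed version of (9) satisfies $\max[\![Y_t]\!]\le\chi_0\max[\![Z_t]\!]+\frac12\max[\![Y_t]\!]$. ∎

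The matrices $\Omega^i_t$ vanish in three families. Theorem 6 therefore applies, with $\Psi$ and $\kappa_0$ independent of $N$ and $T$, on a neighborhood of fixed size around each.

1. **Teams.** All agents share uniformly positive definite costs, and $(A,B)$ is uniformly stabilizable. The dynamics may be unstable and strongly coupled.
2. **Decoupled games.** Each agent controls its own uniformly stabilizable subsystem, with uniformly positive definite costs on that subsystem only.
3. **No control authority.** Here $B=0$, $R^i=\Pi_i$ and $|A^t|\le L\alpha^t$.

In the first two families, Assumption 3 holds in the spectral norm by the usual regulator argument, applied blockwise in the second. A stabilizing gain bounds $P_t^*$ above, $\Phi_t$ is uniformly positive definite, and $P_t^*\succeq cI+F_t^{*\top}P_{t+1}^*F_t^*$ gives exponential stability.

The neighborhood of the third family contains all large games that meet the full set of assumptions of Shibl et al. (2025). Write $L_0$ for their constant $L$. Their two bounds on $Q^i$ force $L_0^2(1+L_0^2)\le1$, so $\|A\|\le L_0<0.79$. In the Schur norm, $|A^t|\le V(t)\,0.79^t$, which decays exponentially. Their Assumption 4 implies

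$$\frac{\sigma_X^5}{\|\Sigma_0\|}>20(N-1)^2T^2\,\frac{\gamma_B^4\,(\max_iJ^i(K^*))^4}{\sigma_Q^2\sigma_R^2}.$$

Here $\gamma_B=\max_i\|B\Pi_i\|$, and $\sigma_X,\sigma_Q,\sigma_R$ are the least eigenvalues among $\{\Sigma_0,W\}$, the $Q^i$, and the $R^i(i,i)$, respectively. Put $\bar q=\max_i\|Q^i\|\ge\sigma_Q$. Since $\|\Sigma_0\|\ge\sigma_X$ and $\max_iJ^i(K^*)\ge\sigma_X\bar q$,

$$\frac{\gamma_B^2\,\bar q}{\sigma_R}<\frac1{4(N-1)T}.$$

Rescale the costs and inputs so that $\bar q=1$ and $R^i=\Pi_i$. Then $|B|\le V(1)/\sqrt{4(N-1)T}$, which is below $\delta_0$ once $N$ exceeds a threshold depending only on $V$.

### 4.2. Uniqueness Does Not Imply Decay

Take $T=1$ and scalar agents on a path. Let $g_i=e_i-3e_{i+1}$, with $e_{N+1}=0$, and

$$A=\tfrac1{20}I,\qquad B=\tfrac1{10}I,\qquad Q^i=\tfrac1{200}(I+g_ig_i^\top),\qquad R^i=\tfrac1{20000}\Pi_i.$$

Let $Z$ have ones on the superdiagonal and zeros elsewhere. Then $\Phi_0=\frac3{20000}(I-Z)$ is invertible, and

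$$K_0^*=\tfrac16(I-Z)^{-1}(2I-3Z)=\tfrac16(2I-Z-Z^2-\cdots).$$

Thus $K_0^*(i,j)=-1/6$ for every $j>i$. With a standard Gaussian initial state and noise, this game meets the cost bounds and Assumptions 1–3 of Shibl et al. (2025) for every $N$, with their constants $(L,\alpha,\gamma)=(1/10,1/2,1/20000)$. Those assumptions therefore do not imply their decay theorem. Here $\|\Phi_0^{-1}\|$ grows with $N$, which our Assumption 3 excludes.

### 4.3. A Regular Game That Needs an Exponential Radius

A *$\kappa$-hop policy* chooses $u_t^i$ as any measurable function of the current states and the past states and actions in $\mathcal N_i^\kappa$.

**Theorem 8** *There are absolute constants $L,\alpha,c,C$ with the following property. For every $T\ge5$, some game with $V(r)=5(2r+1)$, $Q^i\succeq I/10$ and $R^i=\Pi_i/2$ satisfies Assumptions 2 and 3 in the spectral norm, and whenever $T(\kappa+1)\le c\,(6/5)^T$:*

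*(a) Every matrix $K_0$ of bandwidth $\kappa$ has $\|K_0-K_0^*\|\ge1/200$.*

*(b) For every profile $\pi$ of $\kappa$-hop policies, there are an agent $i$ and a deterministic $x_0$ with $\|x_0\|^2=2$ such that $|J^i(\pi)-J^i(K^*)|\ge1/100$.*

*(c) If $\Sigma_0=W=I$, every linear profile $K$ of bandwidth $\kappa$ has $\max_i\operatorname{Gap}^i(K)\ge C^{-T}$.*

The construction uses the fact that the Riccati recursion of a scalar two-player game can have a saddle point, as observed by Salizzoni et al. (2025). We place such a game in each spatial frequency. Of two teams, the one that cares slightly more about a frequency ends up doing most of the work of stabilizing it. This creates a near-discontinuity in frequency, and hence long-range gains.

**Proof for Theorem 8:** *The game.* Take a long path of sites $v$, and let $\Lambda$ be half its adjacency matrix. The agents are the pairs $(\pm,v)$. Two agents are adjacent if their sites are equal or adjacent. Agent $(+,v)$ holds the scalar states $\zeta_v$ and $y_v^+$, and agent $(-,v)$ holds $y_v^-$. Apart from noise,

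$$\zeta_{t+1}=41\zeta_t+u_t^++u_t^-,\qquad y^\pm_{t+1}=u_t^\pm.$$

Agent $(\pm,v)$ has control cost $\frac12(u_v^\pm)^2$ and state cost

$$\zeta^\top(20I\pm10\Lambda)\zeta+\|y^\pm\|^2-\tfrac12(y_v^\pm)^2+\tfrac1{10}\|y^\mp\|^2.$$

The state costs consist of two shared matrices and local terms, so Assumption 2 holds.

We claim that $P_t^{i*}$ agrees with $Q^i$ except in its $\zeta\zeta$ block, which is a function $p_t^\pm(\Lambda)$. This holds at time $T$, with $p_T^\pm(\lambda)=20\pm10\lambda$. Suppose it holds at $t+1$. In $R^i+B^\top P_{t+1}^{i*}B$, the two terms that depend on $v$ cancel. On an eigenvector of $\Lambda$ with eigenvalue $\lambda\in[-1,1]$,

$$\Phi_t=\begin{pmatrix}1+p_{t+1}^+&p_{t+1}^+\\p_{t+1}^-&1+p_{t+1}^-\end{pmatrix}.$$

Put $\sigma_t=p_t^++p_t^-$ and $f=41/(1+\sigma_{t+1})$. The gains act only on $\zeta$, and

$$K_t^\pm=fp_{t+1}^\pm,\qquad p_t^\pm=20\pm10\lambda+f^2\Big(p_{t+1}^\pm+(p_{t+1}^\pm)^2+\tfrac1{10}(p_{t+1}^\mp)^2\Big).\tag{23}$$

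This proves the claim. It also gives $10\le p_t^\pm\le30+41^2=1711$, $\sigma_t\ge40$, $\|\Phi_t^{-1}\|\le2$ and $\|K_t^*\|\le41$. Since $I/10+F_t^{*\top}P_{t+1}^{i*}F_t^*\preceq P_t^{i*}\preceq1711I$, Assumption 3 holds with absolute constants.

*Amplification.* Let $\omega_t=(p_t^+-p_t^-)/\sigma_t\in[-1,1]$. It is odd in $\lambda$, and $\omega_T=\lambda/2$. Take $\lambda\ge0$, and abbreviate $\sigma=\sigma_{t+1}$ and $\omega=\omega_{t+1}$. Inductively $\omega\ge0$, and $f\sigma\ge40$. By (23),

$$p_t^+-p_t^-\ge0.9(f\sigma)^2\omega,\qquad \sigma_t=40+(f\sigma)^2\big(\sigma^{-1}+0.55(1+\omega^2)\big)\le0.6(f\sigma)^2(1+\omega^2).$$

Hence $\omega_t\ge\frac32\,\omega/(1+\omega^2)\ge\min\{\frac65\omega,\frac12\}$. Put $\varepsilon=(5/6)^{T-1}\le1/2$. Each of the functions $h=K_0^+-K_0^-$ and $h=p_0^+-p_0^-$ is continuous, odd and bounded by 1711, and satisfies

$$h(\lambda)\ge20\min\{1,\lambda/\varepsilon\},\qquad0\le\lambda\le1.\tag{24}$$

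*A large distant block.* First let the path be $\mathbb Z$, so that $\Lambda$ has Fourier symbol $\cos\theta$. Substituting $\theta=\pi/2-\varphi$ and using oddness gives

$$h(\Lambda)(v,v')=\mathrm i^{\,n-1}b_n,\qquad n=v-v',\qquad b_n=\frac1\pi\int_0^\pi h(\sin\varphi)\sin n\varphi\,d\varphi.$$

Let $\rho=1-\varepsilon$. Define unit vectors by $x_v=\sqrt{1-\rho^2}(-\mathrm i\rho)^{v-1}$ for $v\ge1$ and $x'_v=\sqrt{1-\rho^2}(-\mathrm i\rho)^{-v}$ for $v\le0$, with zeros elsewhere. Then

$$x^\top h(\Lambda)x'=(1-\rho^2)\sum_{n\ge1}n\rho^{n-1}b_n=\frac1\pi\int_0^\pi h(\sin\varphi)\frac{(1-\rho^2)^2\sin\varphi}{|1-\rho e^{\mathrm i\varphi}|^4}\,d\varphi.$$

The integrand is nonnegative, and $1-\rho^2\ge\varepsilon$. On $[\varepsilon,2\varepsilon]$ we have $\sin\varphi\ge\varepsilon/2$ and $|1-\rho e^{\mathrm i\varphi}|\le3\varepsilon$, and (24) gives $h(\sin\varphi)\ge10$. The expression is therefore at least $5/(81\pi)>1/60$.

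Let $m=2T(\kappa+1)+1$. Deleting the first $m$ entries of $x$ changes the expression by at most $1711\sqrt{2m\varepsilon}$, which is below $1/200$ if $c$ is small. Now approximate both vectors by finitely supported ones. By polynomial approximation of $h$, the entries of $h(\Lambda)$ on long centered paths converge to those on $\mathbb Z$. For a sufficiently long path, there are thus site sets $U,U'$ with

$$d(U,U')>m,\qquad\|1_Uh(\Lambda)1_{U'}\|\ge1/100\tag{25}$$

for both choices of $h$.

*Part (a).* By (25), one of $K_0^\pm(\Lambda)$ has a $(U,U')$ block of norm at least $1/200$. A matrix of bandwidth $\kappa$ vanishes on that block.

*Part (b).* By (25), there are an agent $i$ and real unit vectors $x,x'$, supported on $U,U'$, with $x^\top P_0^{i*}x'\ge1/200$. Regard the cost as a function of the initial state, and consider

$$J^i(x+x')-J^i(x-x')-J^i(-x+x')+J^i(-x-x').$$

At the NE this equals $8x^\top P_0^{i*}x'\ge1/25$.

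Under $\pi$, fix the noise. By induction on $t$, each state or action depends on $x_0$ only within distance $T(\kappa+1)$ of its node. Each term of the cost involves equal or adjacent nodes, so it cannot depend on both $U$ and $U'$. The displayed combination therefore vanishes under $\pi$, unless one of the costs is infinite. In either case, one of the four cost errors is at least $1/100$.

*Part (c).* Suppose all gaps are at most $g$. Let $\delta=c'/\chi^2$, with $c'$ a small constant. Put $\Xi_T=0$ and $\Xi_t=P_t(K)-\mathcal R(P_{t+1}(K);\mathcal D^0)$.

Assume inductively that $[\![\Xi_j]\!]\le\delta$ for $j>t$. By Lemma 4, $P_{t+1}(K)$ is in the regular ball. Let agent $i$ deviate at time $t$ only, by a small constant multiple of $\Pi_iE_tx_t$. By (22) and $\mathbb E[x_tx_t^\top]\succeq I$, it gains at least $c\|\Pi_iE_t\|^2$. Every entry of $E_t$ is therefore at most $C\sqrt g$. By (4) and (6), $E_t$ has bandwidth $m$, so $\|E_t\|\le Cm\sqrt g$.

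Since $K_t-\mathcal K(P_{t+1})=\Phi(P_{t+1})^{-1}E_t$, both this difference and $\Xi_t$ have norm at most $Cm\sqrt g$. If $Cm\sqrt g\le\delta$, the induction reaches $t=0$ and gives $\|K_0-K_0^*\|\le C\chi\delta<1/200$. This contradicts (a). Hence $g\ge c/(\chi^4m^2)\ge C^{-T}$, by Proposition 7(a). ∎

For polynomial $V$, Theorem 6 and Proposition 7(a) show that a radius $e^{O(T)}\log(2/\epsilon)$ always makes $\Psi^\kappa\le\epsilon$, whatever $N$ is. Theorem 8 shows that a radius $e^{\Omega(T)}$ can be necessary for a fixed accuracy. The worst-case radius is therefore $e^{\Theta(T)}$, although the dynamics move information only one hop per stage.

Also, for any $\kappa\ge2$, part (c) applies with $T=O(\log\kappa)$ and gives a gap of at least $\kappa^{-C}$. Under regularity alone, no choice of linear $\kappa$-hop policies has a Nash gap that decays exponentially in $\kappa$ at a horizon-free rate.

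## 5. Conclusion & Future Work

For a uniformly regular feedback NE, the condition number of the Riccati recursion bounds the range of the information that the agents need. When it is bounded, a local algorithm attains exponentially small cost error and Nash gap, at a rate independent of the network size and the horizon. Without such a bound, the range can be exponential in the horizon. We have not shown that the exponent 2 in the length scale $\chi^2$ is optimal. That question remains open here, as does a sample-based version of Algorithm 1.
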